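# Lower bounds and worst-case capacities for dirty paper coding in general noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergel, Yellin and Shamai gave a lower bound on the rate of dirty paper coding (DPC) that allows non-Gaussian noise depending on both the input and the interference. We prove a stronger bound for the same channel. Under a second-moment condition, it is the largest bound that remains valid when further known interference is added. We then evaluate it for independent noise of finite variance without fading, where it equals the capacity under the worst interference. For every such noise of finite entropy we determine this capacity up to $o(1/P)$ at high power $P$. For exponential noise we determine it at every signal-to-noise ratio (SNR), and show that it strictly exceeds the bounds based on linear assignments. For uniform noise we determine it when the SNR is at least $6/(\pi\ln^2 2)$. Finally, a nonzero third central moment always raises the low-SNR slope above its Gaussian value.

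## I. Introduction

A wireless transmitter often knows part of the interference at a receiver, for example because it generates that interference itself while serving other users. The remaining disturbance may include channel estimation errors, distortion and the signals of other cells. It need not be Gaussian, and it may depend on what is transmitted.

Costa [1] showed that when both disturbances are Gaussian, the known one causes no loss of capacity. His rate remains achievable when they are independent and only one of them is Gaussian [2]–[4]. Bergel, Yellin and Shamai [5] removed both the Gaussian and the independence assumptions. Their bound uses Costa's linear auxiliary variable, and it holds however strong the interference is.

This paper asks how large such a bound can be. We replace the linear relation between the input and the auxiliary variable by an arbitrary joint distribution, and prove a matching converse for strong interference under a moment condition. A special case is an explicit second-order bound that dominates the main theorem of [5]. Most of the work goes into evaluating the optimal bound for independent non-Gaussian noise, which requires converses that hold over all auxiliary variables.

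Section II describes the model and earlier results. Section III states the new results, Section IV proves them, and Section V concludes.

## II. System model & previous works

The channel is real and memoryless:
$$Y=HX+Z+N. \tag{1}$$
The gain $H$ and the interference $Z$ are independent iid sequences, and $Z$ has finite variance. The transmitter knows both non-causally, and the receiver knows $H$. The noise is drawn from a given conditional law $P_{N|X,Z}$. The capacity under the constraint $E[X^2]\le P$, with $P>0$, is $C(P)$.

To express that a bound does not depend on the strength of the interference, we add a further iid interference $T$. It is independent of $(H,Z)$, is known non-causally to the transmitter only, and leaves $P_{N|X,Z}$ unchanged. The capacity with output $Y+T$ is $C_T(P)$. Our general converse assumes that, for some constant $c_0$,
$$E[H^2]<\infty,\qquad E[N^2|X=x,Z=z]\le c_0(1+x^2+z^2). \tag{2}$$

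The *independent-noise case* means that $H=1$ and that the law of $N$ does not depend on $(x,z)$ and has variance $\sigma^2\in(0,\infty)$. Condition (2) then holds. The entropy power of the noise is $\sigma_e^2=e^{2h(N)}/(2\pi e)$. Its Fisher information, in the variational form of [10], is
$$J=\sup_{\psi\in C_c^\infty}\frac{(E[\psi'(N)])^2}{E[\psi(N)^2]}\in[1/\sigma^2,\infty].$$

Logarithms are natural. We write $h$ for differential entropy, $\mathsf H$ for discrete entropy, $h_b$ for binary entropy and $D$ for relative entropy. The variable $G$ is standard Gaussian, with density $\varphi$ and distribution function $\Phi$, and $\varphi_t$ is the $\mathcal N(0,t)$ density. We also use the strictly log-concave function
$$L(a)=\int_{-\infty}^a\Phi(t)\,dt=a\Phi(a)+\varphi(a)=E[(a-G)^+].$$

### A. Previous works

The Gel'fand–Pinsker theorem with an input cost [6], [7, Ch. 7] gives
$$C(P)=\sup\,\{I(U;Y|H)-I(U;Z|H)\}. \tag{3}$$
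The supremum is over laws of $(U,X)$ given $(Z,H)$ with $E[X^2]\le P$ and $I(U;Z|H)<\infty$. By quantization, finite-valued $U$ suffice.

Let $X_G\sim\mathcal N(0,P)$ be independent of $(Z,H)$, and let $N_G$ be the noise it induces, assumed to have finite variance. With $\rho$ denoting correlation coefficients, the main theorem of [5] is
$$C(P)\ge E\left[\frac12\log\left(1+\frac{\big(H+\rho_{X_GN_G}\sigma_{N_G}/\sqrt P\big)^2}{1-\rho_{X_GN_G}^2-\rho_{ZN_G}^2}\cdot\frac{P}{\sigma_{N_G}^2}\right)\right]. \tag{4}$$

It is derived from a sharper entropy bound [5, Lemma 1]. In the independent-noise case, that bound is the supremum of $h(X|Z)-h((1-\beta)X+(\alpha-\beta)Z-\beta N)$. Conditioning the second entropy on $Z$ shows that it is at most $R_{\rm lin}(P)$, defined as the upper concave envelope of
$$\sup_{\beta,\;E[X^2]\le P}\{h(X)-h((1-\beta)X-\beta N)\}. \tag{5}$$
The rates of the inflated lattice strategies in [4] have the same form. The entropy power inequality gives
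$$R_{\rm lin}(P)\le\tfrac12\log(1+P/\sigma_e^2). \tag{6}$$

Strong-interference capacities were expressed as optimized entropy differences by Erez, Shamai and Zamir [4] for causal precoding, and by Cohen and Zamir [8] for discrete channels with independent noise. Theorem 1 below carries their idea to the model (1). Cohen and Zamir also showed that non-Gaussian noise can make the loss due to interference arbitrarily large in their setting. Exponential noise was studied in [9] with a nonnegative, mean-constrained input, where the bounds meet at high SNR. We know of no earlier closed-form strong-interference capacity for exponential or uniform noise under a power constraint.

## III. Main results

Consider a law of a pair $(S,X)$ given $(Z,H)$, with $Y$ generated by (1). Call it *admissible* if $E[X^2]\le P$ and, for almost every $\eta$,
$$E\big[S^2+|Y|\,\big|\,H=\eta\big]<\infty,\qquad h(S|Z,H=\eta)>-\infty.$$
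Define
$$r(\eta)=h(S|Z,H=\eta)-h(S+Y|H=\eta),\qquad R^*(P)=\sup E[r(H)^+], \tag{7}$$
where the supremum is over admissible laws.

**Theorem 1.** *For every $T$, $C_T(P)\ge R^*(P)$. In particular,*
$$C(P)\ge R^*(P).$$
*If (2) holds and $T\sim\mathcal N(0,Q)$, then $C_T(P)\le R^*(P)+O(Q^{-1/2})$ as $Q\to\infty$. Hence, under (2), $\inf_T C_T(P)=R^*(P)$.*

*Proof.* See Section IV-B.

Suppose the noise law does not depend on $z$. Replacing $S$ by $S+Z$, and conversely by $S-Z$, shows that $R^*$ is the same as for $Z=0$. Under (2), it is therefore the infimum of the capacity over all interference distributions. In the independent-noise case, setting $Z=0$ and $V=S+X$ gives
$$R^*(P)=\sup\,\{h(S)-h(V+N):\ E[(S-V)^2]\le P\}. \tag{8}$$
Here $(S,V)$ is square integrable and independent of $N$, and $h(S)$ is finite. The linear assignments in (5) correspond to $S=-X/\beta$ and $V=(1-\beta)S$.

The first consequence of Theorem 1 strengthens (4) using only second-order statistics conditioned on $Z$. Put
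$$B=H+\frac{E[X_GN_G|Z]}{P},\qquad \nu=E[\mathrm{Var}(N_G|Z)]-\frac{E\big[(E[X_GN_G|Z])^2\big]}{P}.$$

**Corollary 1 (Second-order statistics).** *Let $\nu>0$, and let $\theta(\eta)>0$ solve*
$$E\Big[|B|\big(\sqrt{B^2+4\theta}-|B|\big)\,\Big|\,H=\eta\Big]=2\nu/P,$$
*with $\theta(\eta)=\infty$ if $B=0$ almost surely given $H=\eta$. Then*
$$R^*(P)\ge E\left[\operatorname{arsinh}\frac{|B|}{2\sqrt{\theta(H)}}\right]. \tag{9}$$
*This bound is at least (4). When it is positive and finite, it is strictly larger than (4) unless $E[N_G|Z]$ is affine in $Z$ and $E[X_GN_G|Z]$ is constant.*

*Proof.* Condition on $H=\eta$. The case $B=0$ is trivial. Otherwise, write $Y=m(Z)+BX_G+\tilde N$ with $m(Z)=Z+E[N_G|Z]$. Then $E[\tilde N|Z]=E[X_G\tilde N|Z]=0$ and $E[\tilde N^2]=\nu$. Take $S=-\alpha(Z)X_G-m(Z)$. The Gaussian maximum entropy bound gives
$$\begin{aligned}r(\eta)&\ge E\log|\alpha|-\tfrac12\log\big(E(\alpha-B)^2+\nu/P\big)\\&=\max_{\theta>0}\Big\{E\log|\alpha|-\frac{E(\alpha-B)^2+\nu/P}{2\theta}-\frac12\log\theta+\frac12\Big\}.\end{aligned}$$
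For fixed $\theta$, the best $\alpha$ has the sign of $B$ and modulus $|B|+\delta$, where $2\delta=\sqrt{B^2+4\theta}-|B|$. The resulting function of $\theta$ has derivative $(\nu/P-E[|B|\delta])/(2\theta^2)$. Its maximum is thus at $\theta(\eta)$, where it equals $E\log(|\alpha|/\sqrt\theta)$. This proves (9).

Restricting $\alpha$ to constants gives $\frac12\log\big(1+P(EB)^2/(P\,\mathrm{Var}B+\nu)\big)$. Here $EB=\eta+\rho_{X_GN_G}\sigma_{N_G}/\sqrt P$, and
$$P\,\mathrm{Var}B+\nu=E[\mathrm{Var}(N_G|Z)]-\rho_{X_GN_G}^2\sigma_{N_G}^2\le(1-\rho_{X_GN_G}^2-\rho_{ZN_G}^2)\sigma_{N_G}^2,$$
with equality only if $E[N_G|Z]$ is affine. The optimal $\alpha$ satisfies $B=\alpha-\theta/\alpha$, so it is constant only if $B$ is. ∎

The improvement in (9) can be unbounded. Let $H=1$, let $Z$ be Gaussian, and let $N=(\operatorname{sgn}Z-1)X+G$ with $E[Z]=0$. Then (4) is zero, while (9) equals $\frac12\log(1+P)$.

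The next two theorems treat general independent noise at high and low power.

**Theorem 2 (High SNR).** *In the independent-noise case with $h(N)>-\infty$,*
$$R^*(P)\ge\frac12\log\frac{P+1/J}{\sigma_e^2}\qquad\text{for all }P, \tag{10}$$
*where $1/J=0$ if $J=\infty$. The two sides differ by $o(1/P)$ as $P\to\infty$.*

*Proof.* See Section IV-C.

Inequality (10) follows from a linear assignment and known entropy inequalities. The main content of the theorem is the converse, which needs no smoothness of the noise density.

For comparison, the interference-free capacity is $\frac12\log((P+\sigma^2)/\sigma_e^2)+o(1/P)$. This follows from the maximum entropy bound and the expansion $I(N;N+\sqrt PG)=\sigma^2/(2P)+o(1/P)$ of [11, Lemma 1]. The worst interference therefore costs $(\sigma^2-1/J)/(2P)+o(1/P)$. The numerator is the gap in the Cramér–Rao inequality.

**Theorem 3 (Low SNR).** *In the independent-noise case, if $E|N|^3<\infty$ and $E[(N-EN)^3]\ne0$, then*
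$$\lim_{P\to0}\frac{R^*(P)}{P}>\frac1{2\sigma^2}.$$
*For Laplace noise the limit equals $1/(2\sigma^2)$, which is the slope of (4).*

*Proof.* See Section IV-D.

For one-sided noise we obtain an explicit bound in the general model (1). Define
$$\Theta(\gamma)=\max_{a\in\mathbb R}\Big\{\log\big(\sqrt{2\pi}\,L(a)\big)-\frac{a^2}{2\gamma}\Big\},\qquad\Theta(0)=0.$$

**Theorem 4 (One-sided noise).** *If $N\ge0$ and $E[N|X=x,Z=z]\le\mu$ for all $x,z$, where $\mu>0$, then*
$$R^*(P)\ge E\big[\Theta(H^2P/\mu^2)\big]. \tag{11}$$
*In the independent-noise case with exponential noise of mean $\mu$,*
$$R^*(P)=\Theta(P/\mu^2)>R_{\rm lin}(P)\qquad\text{for every }P>0.$$

*Proof.* See Section IV-E.

For exponential noise at $P=\sigma^2$, the worst-case capacity is about $0.517$ nats, whereas (4) gives $0.347$. As $\gamma\to0$, $\Theta(\gamma)=\pi\gamma/4+o(\gamma)$. The energy per bit is thus lower than that guaranteed by (4) by a factor of $\pi/2$, or $1.96$ dB.

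**Theorem 5 (Uniform noise).** *In the independent-noise case with noise uniform on an interval,*
$$R^*(P)=\frac12\log\frac{\pi eP}{6\sigma^2}\quad\text{if and only if}\quad\frac P{\sigma^2}\ge\frac{6}{\pi(\log2)^2}\approx3.975 .$$
*Below this threshold, $R^*(P)$ is strictly larger than this expression.*

*Proof.* See Section IV-F.

The exponential and Laplace converses rest on the following lemma. Its first step is the standard duality between transport cost and sup-convolution, as in [13].

**Lemma 1.** *Let $N$ have a bounded density and finite variance. Let $(S,V)$ be square integrable and independent of $N$, with $h(S)$ finite. Let $q$ be the density of $V+N$, and put $g(v)=\exp E[\log q(v+N)]$. Suppose there is $v_0\in[-\infty,\infty)$ such that $g$ is positive and locally absolutely continuous on $(v_0,\infty)$. If $v_0$ is finite, suppose also that $g$ vanishes below $v_0$ and is right-continuous there. Then, with $u=-g'/g$, for every $s>0$,*
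$$h(S)-h(V+N)-\frac{E(S-V)^2}{2s^2}\le\log\int_{v_0}^\infty\sqrt{2\pi}\,L(su(v))\,g(v)\,dv. \tag{12}$$
*Equality requires the support of $S$ to be all of $\mathbb R$.*

*Proof.* See Section IV-A.

## IV. Proofs

### A. Proof of Lemma 1

Let $k(x)=e^{-x^2/(2s^2)}$ and $\hat g(t)=\sup_v g(v)k(t-v)>0$. Since $E\log g(V)=-h(V+N)$, the left side of (12) equals
$$h(S)+E\log[g(V)k(S-V)]\le h(S)+E\log\hat g(S)\le\log\int\hat g .$$
Equality in the last step requires the density of $S$ to be proportional to $\hat g$.

As $g$ is bounded, $g(v)k(t-v)\to0$ when $v\to\infty$. Therefore
$$\hat g(t)\le\int_{v_0}^\infty\big(-\partial_v[g(v)k(t-v)]\big)^+dv=\int_{v_0}^\infty g(v)\Big(u(v)-\frac{t-v}{s^2}\Big)^+k(t-v)\,dv .$$
Integrating over $t$ and using $\int(u-x/s^2)^+k(x)\,dx=\sqrt{2\pi}L(su)$ gives (12). ∎

### B. Proof of Theorem 1

*Achievability.* Take an admissible law, with $(S,X,Z,H)$ independent of $T$, and condition on $H=\eta$. Let $U=(S-T)\bmod\Delta$, with values in $[-\Delta/2,\Delta/2)$. Let $\epsilon_\Delta(\eta)$ be the entropy of the integer nearest to $S/\Delta$. The second moment of this integer tends to zero as $\Delta\to\infty$, so $\epsilon_\Delta(\eta)\to0$. We have
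$$h(U|Z,T)=h(S\bmod\Delta\,|Z)\ge h(S|Z)-\epsilon_\Delta,$$
$$h(U|Y+T)\le h((S+Y)\bmod\Delta)\le h(S+Y).$$
Thus $I(U;Y+T)-I(U;Z,T)\ge r(\eta)-\epsilon_\Delta(\eta)$.

Use this $U$ for those $\eta$ at which $r>\epsilon_\Delta$ and $h(S|Z)-\epsilon_\Delta\ge-\Delta$, and use a constant $U$ otherwise. Then $I(U;Z,T|H)$ is finite. Apply (3) with state $(Z,T)$ and let $\Delta\to\infty$. Fatou's lemma gives $C_T(P)\ge E[r(H)^+]$.

*Converse.* Let $T\sim\mathcal N(0,Q)$. Take any $(U,X)$ allowed in (3) for the state $(Z,T)$, with $U$ in a finite set of integers. Put $S=T+KU$, where $K>0$. The noise is still drawn from $P_{N|X,Z}$, so under (2) this defines an admissible law of $(S,X)$. Conditionally on $H=\eta$,
$$h(S|Z)=h(T|U,Z)+I(U;S|Z)\ge h(T)+\mathsf H(U|Z,T)-\mathsf H(U|S),$$
$$h(S+Y)\le\mathsf H(U)+h(Y+T)-I(U;Y+T).$$
Also, the Gaussian maximum entropy bound gives
$$h(Y+T)-h(T)\le\log\Big(1+\sqrt{E[Y^2|H=\eta]/Q}\Big).$$
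Combining these and averaging over $H$,
$$I(U;Y+T|H)-I(U;Z,T|H)\le R^*(P)+\mathsf H(U|S)+Q^{-1/2}E\sqrt{E[Y^2|H]} .$$
Rounding $S/K$ recovers $U$ unless $|T|\ge K/2$. By Fano's inequality, $\mathsf H(U|S)\to0$ as $K\to\infty$. Finally, (2) and the Cauchy–Schwarz inequality give
$$E\sqrt{E[Y^2|H]}\le\sqrt{P\,EH^2}+\sqrt{EZ^2}+\sqrt{c_0(1+P+EZ^2)},$$
which does not depend on $Q$ or on the choice of $(U,X)$. ∎

### C. Proof of Theorem 2

In (8), take $V=\sqrt t\,G$ and $S=(\sqrt t+\sqrt P)G$. If $J=\infty$, the choice $t=0$ gives (10). Otherwise, the concavity of entropy power in $t$ [14] and de Bruijn's identity give $h(N+\sqrt tG)\le h(N)+\frac12\log(1+tJ)$. The choice $t=1/(PJ^2)$ then gives (10).

For the converse, assume $EN=0$. The idea is that a nearly optimal pair makes shifts of the noise density close to exponential tilts of a common density. The Cramér–Rao gap limits how close they can be.

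*Step 1: The deficit as a relative entropy.* Put $P'=P+\sigma^2$ and $\epsilon=1/\sqrt{P'}$. For a pair in (8), let $\bar Y=V+N$ have density $q$, and let $\xi=\epsilon(S-\bar Y)$, so that $E\xi^2\le1$. Define
$$\ell=E\log\frac{f_S(S)f_N(N)}{q(\bar Y)\varphi_{P'}(S-\bar Y)}\le\frac12\log\frac{P'}{\sigma_e^2}-\big[h(S)-h(\bar Y)\big]. \tag{13}$$
Let $\pi_{s,v}$ be the probability measure whose density in $n$ is proportional to $q(v+n)\varphi_{P'}(s-v-n)$. Expanding $\ell$ in two ways gives
$$\ell=D(f_S\|q*\varphi_{P'})+E\,D(P_N\|\pi_{S,V})\ge E\,D(P_N\|\pi_{S,V}), \tag{14}$$
$$\ell=D(P_{\xi,\bar Y}\|P_G\times P_{\bar Y})+I(V;\bar Y|S)\ge D(P_{\xi,\bar Y}\|P_G\times P_{\bar Y}). \tag{15}$$
In particular $\ell\ge0$, so $R^*(P)$ is finite. For each $P$, choose a pair within $P^{-2}$ of the supremum. By (10) and (13), $\ell=O(\epsilon^2)$. By (13), it suffices to prove
$$\liminf_{P\to\infty}\ \ell/\epsilon^2\ge(\sigma^2-1/J)/2. \tag{16}$$

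*Step 2: Shifts and tilts.* Fix $\psi\in C_c^\infty$ with
$$E\psi(N)=E\psi'(N)=0,\qquad E\psi(N)^2=1, \tag{17}$$
and put $\kappa=E[N\psi(N)]$. Write $\pi(\chi)=\int\chi\,d\pi$. Consider a sequence with $\epsilon\to0$, along which probability measures $\pi,\pi'$ are within $O(\epsilon)$ of $P_N$ in total variation and satisfy
$$\pi'(\chi)=b\int\chi(n-d)\,e^{\tau n}\,\pi(dn)\qquad\text{for all }\chi\in C_c^\infty, \tag{18}$$
with $b>0$, $d=O(1)$ and $\tau=O(\epsilon)$. We claim that
$$\pi'(\psi)=\pi(\psi)+\kappa\tau+o(\epsilon). \tag{19}$$

For each fixed $\chi$, (18) gives
$$E\chi(N)+O(\epsilon)=b\,[E\chi(N-d)+O(\epsilon)].$$
Taking $\chi$ to be wider and wider cutoff functions shows that $b\to1$. Any limit point of $d$ is then a shift that preserves $P_N$, so $d\to0$.

There is a $\chi$ with $E\chi(N)=0\ne E\chi'(N)$. Otherwise the distributional derivative of $f_N$ would be a constant multiple of $f_N$, which is impossible for a probability density on $\mathbb R$. For this $\chi$ we get $d\,E\chi'(N)+O(d^2)=O(\epsilon)$, so $d=O(\epsilon)$.

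Taylor's formula in (18) now yields
$$\pi'(\psi)=b\,[\pi(\psi)-d\,\pi(\psi')+\tau\,\pi(n\psi)+O(\epsilon^2)].$$
By (17), $\pi(\psi)$ and $\pi(\psi')$ are $O(\epsilon)$, while $\pi(n\psi)=\kappa+O(\epsilon)$. This proves (19).

*Step 3: Two conditionally independent copies.* Given $\bar Y$, let $(S',V')$ be an independent copy of $(S,V)$, and put $\xi'=\epsilon(S'-\bar Y)$. The measures $\pi=\pi_{S,V}$ and $\pi'=\pi_{S',V'}$ satisfy (18) with
$$d=V'-V,\qquad\tau=\epsilon(\xi'-\xi).$$
Both $\bar Y-V$ and $\bar Y-V'$ have law $P_N$, so $Ed^2\le4\sigma^2$. Also $E\tau^2\le4\epsilon^2$. Together with (14) and Pinsker's inequality, this shows that the hypotheses of Step 2 hold with fixed constants outside an event of arbitrarily small probability. Hence $A=\pi(\psi)/\epsilon$ and $A'=\pi'(\psi)/\epsilon$ satisfy
$$A-\kappa\xi-(A'-\kappa\xi')\to0\quad\text{in probability}.$$

The term $A'-\kappa\xi'$ is a function of $(\bar Y,S',V')$. By (15) and conditional independence, the law of $(\xi,\bar Y,S',V')$ is within $o(1)$ of $P_G\times P_{\bar Y,S',V'}$ in total variation. So, for every $M>0$,
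$$\liminf E\min(A^2,M)\ge\inf_{x}E\min((\kappa G+x)^2,M)=E\min(\kappa^2G^2,M). \tag{20}$$
The equality holds because the Gaussian density is symmetric and unimodal.

For small $|t|$, the variational formula for relative entropy and (17) give
$$D(P_N\|\pi)\ge E\log(1-t\psi(N))-\log(1-t\pi(\psi))\ge t\pi(\psi)-t^2/2-O(|t|^3),$$
uniformly in $\pi$. With $t=\epsilon\operatorname{sgn}(A)\min(|A|,\sqrt M)$, the right side is at least $\frac12\epsilon^2\min(A^2,M)-O(\epsilon^3)$. Use (14) and (20), and let $M\to\infty$. This gives $\liminf\ell/\epsilon^2\ge\kappa^2/2$.

*Step 4: The test function.* We may assume $\sigma^2>1/J$, since (16) is trivial otherwise. Work in $L^2(P_N)$, where $C_c^\infty$ is dense. Recall that a dense subspace meets a closed subspace of finite codimension in a dense subset of the latter.

Suppose $J<\infty$. Then $E\psi'(N)=E[\psi(N)\zeta(N)]$ for a function $\zeta$ with $E\zeta^2=J$. Approximating $1$ and $n$ by cutoffs gives $E\zeta=0$ and $E[N\zeta(N)]=1$. The functions satisfying (17) are dense in the unit sphere of $\{1,\zeta\}^\perp$. Hence $\sup\kappa^2=E(N-\zeta(N)/J)^2=\sigma^2-1/J$.

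Suppose $J=\infty$. Then the functional $\psi\mapsto E\psi'(N)$ is unbounded, so its kernel is dense. The functions satisfying (17) are dense in the unit sphere of $\{1\}^\perp$, and $\sup\kappa^2=\sigma^2$.

In both cases (16) follows. ∎

### D. Proof of Theorem 3

By Theorem 1, $R^*$ is an infimum of nonnegative concave functions of $P$. So $R^*(P)/P$ is nonincreasing, and for the first claim it suffices to find one $P$ with $R^*(P)>P/(2\sigma^2)$.

Assume $EN=0$. Let $V_0$ have density proportional to $e^{-\omega(v)}$, where $\omega(v)=v^2/2+\delta\sin v$. Choose $\delta\ne0$ with the sign of $EN^3$, and small enough that $E\cos V_0>0$. Put $j=E\omega''(V_0)=E\omega'(V_0)^2$, and take
$$V=V_0/\epsilon,\qquad S=V+\sigma^2\epsilon\,\omega'(V_0).$$
The power is $P=\sigma^4\epsilon^2j$. As $\epsilon\to0$, a change of variables gives
$$h(S)-h(V)=E\log(1+\sigma^2\epsilon^2\omega''(V_0))=\sigma^2\epsilon^2j+O(\epsilon^4).$$
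Bounding $h(V+N)$ by its cross-entropy with the density of $V$ gives
$$h(V+N)-h(V)\le E[\omega(V_0+\epsilon N)-\omega(V_0)]=\tfrac12\sigma^2\epsilon^2j-\tfrac16\epsilon^3\delta\,EN^3\,E\cos V_0+o(\epsilon^3).$$
Thus $h(S)-h(V+N)>P/(2\sigma^2)$ for small $\epsilon>0$.

For Laplace noise, scale to the density $\frac12e^{-|n|}$, so that $\sigma^2=2$. In Lemma 1, $\log q$ is $1$-Lipschitz. Hence $v_0=-\infty$ and $|u|\le1$. Convolution with the Laplace density inverts $1-d^2/dv^2$, so $q=ge^{u'}$, and $|u'|\le E|N|=1$.

By Jensen's inequality, $g(v)\le E\,q(v+N)$. So $g$ is integrable and vanishes at $\pm\infty$. Consequently $\int gu=0$ and $\int gu^2=\int gu'$.

Take $s=\sqrt2$. The function $\sqrt{2\pi}L(\sqrt2u)$ has second derivative $2e^{-u^2}\le2$, so it is at most $1+\sqrt\pi u+u^2$. The integral in (12) is therefore at most
$$\int g(1+u^2)=\int g(1+u')\le\int ge^{u'}=1 .$$
This gives $R^*(P)\le P/(2\sigma^2)$. Corollary 1 gives the matching slope. ∎

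### E. Proof of Theorem 4

Scale so that $\mu=1$. For $\gamma>0$, the maximizer $a$ in $\Theta(\gamma)$ is positive and satisfies $\Phi(a)/L(a)=a/\gamma$. Put
$$s=\frac\gamma a=\frac{L(a)}{\Phi(a)},\qquad c=\frac as=\frac{\gamma}{s^2}=\frac{a\Phi(a)}{L(a)}\in(0,1).$$
Then $\Theta(\gamma)=\log(\sqrt{2\pi}L(a))-c/2$.

*Achievability.* Let $S_0$ have density
$$\frac{c}{\sqrt{2\pi}L(a)}\exp\Big(-\frac{\min(t,\gamma)^2}{2s^2}-c\,(t-\gamma)^+\Big),$$
and let $V_0=(S_0-\gamma)^+$. Then $V_0$ is zero with probability $c$, and is otherwise exponential with mean $1/c$. This is the mixture that appears in Verdú's exponential noise channel [12]. Direct integration gives
$$EV_0=\frac{1-c}c,\qquad E(S_0-V_0)^2=cs^2=\gamma,\qquad h(S_0)=\log\frac{\sqrt{2\pi}L(a)}c+1-\frac c2 .$$

Given $H=\eta\ne0$, take $\gamma=\eta^2P$ and draw $S_0$ independently of $Z$. Set $X=(V_0-S_0)/\eta$ and $S=S_0-Z$. Then $S+Y=V_0+N$ is nonnegative with mean at most $1/c$. Its entropy is at most $1-\log c$, so $r(\eta)\ge\Theta(\gamma)$. For $\eta=0$, take $X=0$ and an independent Gaussian $S$. This proves (11).

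*Converse.* Let $N$ be exponential, and take $\gamma=P$. In Lemma 1,
$$q(y)=e^{-y}E[e^V\mathbf 1\{V\le y\}]\le1,\qquad\log g(v)=e^v\int_v^\infty e^{-y}\log q(y)\,dy .$$
Since $q(y+n)\ge e^{-n}q(y)$ for $n\ge0$, the hypotheses hold with $v_0=\operatorname{ess\,inf}V$. Differentiation gives $q=ge^u$ almost everywhere on $(v_0,\infty)$.

By strict log-concavity, $\sqrt{2\pi}L(su)e^{-u}$ has its unique maximum at $u=c$. Call the maximum $\Lambda$. It exceeds $1$, the value at $u=0$. The integral in (12) is at most $\Lambda\int q=\Lambda$. Therefore, for pairs of any power,
$$h(S)-h(V+N)-\frac{E(S-V)^2}{2s^2}\le\log\Lambda=\Theta(P)-\frac P{2s^2}. \tag{21}$$
Hence $R^*(P)=\Theta(P)$.

*Linear assignments.* Equality in (21) requires $S$ to have full support, and $u=c$ almost everywhere on $(v_0,\infty)$. Since $g\le1$ and $c>0$, the second requirement makes $v_0$ finite. If $V=(1-\beta)S$, the two requirements force $V=0$. But then $u=1\ne c$. So no linear pair attains equality.

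Suppose that a sequence of linear pairs $S_n=-X_n/\beta_n$, $V_n=(1-\beta_n)S_n$ approaches equality. By (6), $EX_n^2$ is bounded. The entropy difference in (5) is at most $-\log|1-\beta|$, so $\limsup|1-\beta_n|\le1/\Lambda<1$. Thus $ES_n^2$ is bounded. Along a subsequence, $\beta_n\to\beta\ne0$ and $S_n$ converges weakly to some $S$. Put $V=(1-\beta)S$.

Entropy is upper semicontinuous under weak convergence with bounded second moments, so $h(S)\ge\limsup h(S_n)$. The densities $q_n\le1$ converge almost everywhere to $q$. Fatou's lemma gives $h(V+N)\le\liminf h(V_n+N)$ and $E(S-V)^2\le\liminf E(S_n-V_n)^2$. The limit is then a linear pair attaining equality, a contradiction.

So (21) holds for all linear pairs with a constant strictly below $\log\Lambda$. The choice $\beta=0$ has rate zero and is also covered. The resulting affine upper bound on (5) applies to its concave envelope, which gives $R_{\rm lin}(P)<\Theta(P)$. ∎

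### F. Proof of Theorem 5

Scale and shift so that $N$ is uniform on $[0,1]$, and put $b_0=\sqrt{2\pi}\log2$. The claim is that $R^*(P)=\frac12\log(2\pi eP)$ exactly when $1/\sqrt P\le b_0$. The choice $V=0$, $S=\sqrt PG$ always attains this rate.

*Below the threshold.* Take $S=sG$ and $V=\frac\epsilon2\operatorname{sgn}G$ with $0<\epsilon<1$. Then $h(V+N)=\epsilon\log2$. For small $\epsilon$, the power constraint is met with $s=\sqrt P+\epsilon/\sqrt{2\pi}+O(\epsilon^2)$. The rate is
$$\tfrac12\log(2\pi eP)+\epsilon\big(1/\sqrt{2\pi P}-\log2\big)+O(\epsilon^2),$$
which is strictly larger when $1/\sqrt P>b_0$ and $\epsilon$ is small.

*A scalar inequality.* Let $\mathcal I(w)=\varphi(\Phi^{-1}(w))$, so that $\mathcal I''=-1/\mathcal I$. We need
$$b_0\,\mathcal I(w)\le h_b(w),\qquad0\le w\le1. \tag{22}$$
By symmetry, consider $[0,\frac12]$. The second derivative of $F=h_b-b_0\mathcal I$ has the sign of $F_1(w)=b_0w(1-w)-\mathcal I(w)$.

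Since $F_1''=1/\mathcal I-2b_0$ is decreasing, $F_1'$ is strictly concave. Also $F_1'(0+)=-\infty$ and $F_1'(\frac12)=0$, so $F_1'$ changes sign at most once. As $F_1(0)=0<F_1(\frac12)$, the function $F_1$ is first negative and then positive.

Thus $F$ is first concave and then convex. On the convex part, $F\ge0$ because $F(\frac12)=F'(\frac12)=0$. On the concave part it then follows from $F(0)=0$. This proves (22).

*Reduction to finitely many points.* Let $1/\sqrt P\le b_0$. It suffices to show that every pair satisfies
$$h(S)+E\log\varphi_P(S-V)\le h(V+N). \tag{23}$$
Among couplings of given marginals, the monotone one minimizes $E(S-V)^2$. So we may assume that $V$ is a nondecreasing function of $S$. We may also assume that $V$ takes finitely many values, by monotone quantization in $L^2$ and the upper semicontinuity of $h(V+N)$.

Let $V=v_i$ on the event $t_{i-1}<S\le t_i$, which has probability $p_i$. Here
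$$-M\le v_1\le\dots\le v_n\le M,\qquad-\infty=t_0\le t_1\le\dots\le t_n=\infty .$$
Put $w_i=\int_{t_{i-1}}^{t_i}\varphi_P(t-v_i)\,dt$ and $q=\sum_ip_i\mathbf 1_{[v_i,v_i+1]}$. By Jensen's inequality on each cell, (23) follows if
$$\Gamma=\sum_ip_i\log\frac{w_i}{p_i}+\int q\log q\le0 .$$

*Moving the last point.* For fixed $n$ and $M$, $\Gamma$ is upper semicontinuous on the compact set of parameters $(p_i,v_i,t_i)$, where $t_i\in[-\infty,\infty]$. Suppose its maximum is positive. Take the smallest such $n$, and a maximizer.

For $n=1$ we have $\Gamma=0$, so $n\ge2$. Merging a cell with $p_i=0$ into a neighbor cannot decrease $\Gamma$. By the log-sum inequality, neither can merging two cells with equal $v_i$. Hence all $p_i$ are positive, the $v_i$ are distinct, and $0<w_n<1$.

Stationarity in $(p_i)$ says that $\log(w_i/p_i)+\int_{v_i}^{v_i+1}\log q$ does not depend on $i$. Averaging with weights $p_i$ shows that it equals $\Gamma$. Let $m=\sum_{i:\,v_i\ge v_n-1}p_i$. On $[v_n,v_n+1]$ we have $q\le m$, so $\Gamma>0$ implies
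$$w_n>x:=p_n/m .$$

Now decrease $v_n$ by a small $\epsilon$, keeping the other parameters fixed. On $(v_n-\epsilon,v_n)$, $q$ rises from $m-p_n$ to $m$. On $(v_n+1-\epsilon,v_n+1)$, it falls from $p_n$ to $0$. So $\int q\log q$ increases by $\epsilon\,m\,h_b(x)$. Meanwhile $w_n$ decreases by $\epsilon\,\mathcal I(w_n)/\sqrt P+O(\epsilon^2)$. The total change in $\Gamma$ is
$$\epsilon\,p_n\left[\frac{h_b(x)}{x}-\frac{\mathcal I(w_n)}{w_n\sqrt P}\right]+O(\epsilon^2).$$
The function $h_b(w)/w$ is strictly decreasing and $x<w_n$, so (22) makes the bracket positive. This contradicts maximality and proves (23). ∎

## V. Conclusions

The bound $R^*$ holds throughout the model of [5] and dominates its main theorem. Under condition (2), no larger bound remains valid when arbitrary known interference is added.

For independent noise without fading, the results also show when Costa's linear assignment suffices. It is optimal up to $o(1/P)$ at high power for every noise of finite variance and finite entropy. It is exactly optimal for uniform noise from about 6 dB upward. For exponential noise, a clipping rule is optimal and strictly better at every power.

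The converses concern the worst interference, and a particular interference may allow a higher rate. A closed form for $R^*$ with general noise at moderate SNR, including uniform noise below the threshold, remains open.
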